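# Kernelized Multiplicative Weights Beyond Linear Programming: A 0/1 Polytope with an Efficient Kernel and No Compact Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized Optimistic Multiplicative Weights Update (KOMWU) runs in polynomial time on every 0/1 polytope whose polyhedral kernel can be evaluated efficiently. The standard polytopes with an exactly computable kernel all have linear programming formulations of polynomial size. In this paper we ask whether this is forced, and show that it is not. We exhibit polytopes in dimension $d$, spanned by the odd cuts of a planar graph, whose kernel is a difference of two Pfaffians and whose extension complexity is $2^{\Theta(\sqrt d)}$. The lower bound survives approximation to accuracy $1/(4d)$. So a learner confined to a compactly described subpolytope suffers linear regret, while KOMWU keeps all its guarantees. To our knowledge, this is the first superpolynomial separation of extension complexity from exact weighted counting of vertices. Exponential separations also follow for planar cuts with at most $k$ edges and for planar exact matchings.

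## 1. Introduction

Online learning over combinatorial strategy sets has two well-established routes to efficiency. One describes the strategy polytope by a small linear program, possibly with auxiliary variables, and runs a proximal method on that description (Koolen et al., 2010; Rahmanian et al., 2018). The other runs multiplicative weights on the vertices and computes the required sums implicitly (Takimoto & Warmuth, 2003). Farina et al. (2022) gave the second route a general form. Their algorithm, KOMWU, accesses a 0/1 polytope only through its *0/1-polyhedral kernel*, which is a weighted count of the vertices.

In the best-studied cases the two routes coincide. Bai et al. (2022) showed that in extensive-form games, kernelized multiplicative weights is mirror descent over the sequence form. Fan et al. (2025) proved the analogous statement for flows in directed acyclic graphs (DAGs). Cubes, fixed-size subsets and spanning trees have efficient kernels, and they too have small linear programs. The Birkhoff polytope has a small linear program but a #P-hard kernel. These examples suggest that an efficient kernel is simply the stronger of the two requirements, and raise the following question.

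*Does every 0/1 polytope with an efficiently computable kernel have a linear programming formulation of polynomial size?*

We answer it in the negative. Our polytope is the convex hull of those cuts of a particular planar graph whose two sides have odd size. Its kernel can be evaluated with $\mathcal O(d^3)$ arithmetic operations (Theorem 3.1). Every linear program that projects onto it, even approximately, has $2^{\Omega(\sqrt d)}$ inequalities, and this is tight (Theorem 4.1). In particular, it is not the image of the strategy space of any perfect-recall game or DAG of size $2^{o(\sqrt d)}$. Table 1 places the result among known examples.

| Vertices of the polytope | Exact kernel | Extension complexity |
|---|---|---|
| Sequence-form strategies, DAG paths, $k$-sets | polynomial | $\mathcal O(d)$ |
| Spanning trees | polynomial | polynomial (Martin, 1991) |
| Planar cuts, planar perfect matchings | polynomial | polynomial (Barahona, 1993) |
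| Permutation matrices | #P-hard | $\mathcal O(d)$ |
| Perfect matchings of a complete graph | #P-hard | $2^{\Omega(\sqrt d)}$ (Rothvoss, 2017) |
| **Planar odd cuts (this paper)** | $\mathcal O(d^3)$ | $2^{\Theta(\sqrt d)}$ |
| **Planar cuts with at most $k$ edges (this paper)** | $\mathcal O(d^4)$ | $2^{\Omega(\sqrt d)}$ |
| **Planar exact matchings (this paper)** | $\mathcal O(d^4)$ | $2^{\Omega(\sqrt d)}$ |

*Table 1. Cost of the kernel and size of the smallest linear program in dimension $d$. The last three rows refer to the instances of Sections 3 and 5. Hardness follows from that of the permanent (Valiant, 1979).*

The lower bound cannot use the usual inequalities for uncolored matchings, since in planar graphs those are captured by a small linear program. We use colored matchings instead, and let planarity organize the proof. The slack of a cut in one of our inequalities counts *defects*, whose number is always odd. We place five defects on a closed ring, and randomize the cut on one side of the ring and the inequality on the other. A small linear program could hardly detect the modifications that erase two neighboring defects. An inequality on the 5-cycle shows that it must detect some of them.

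Our theorem concerns explicit linear programs. An efficient kernel yields efficient linear optimization, so methods based on optimization or separation oracles still apply to these polytopes.

**Related work** The study of extension complexity goes back to Yannakakis (1991). Fiorini et al. (2015) proved exponential lower bounds for polytopes of NP-hard problems. Rothvoss (2017) proved one for perfect matchings, which Braun & Pokutta (2015) made robust to approximation, and a recent preprint extends it to semidefinite lifts (OpenAI, 2026). Closest to this paper, Jia et al. (2023) showed that one parity constraint makes the extension complexity of bipartite matchings exponential. Our inequalities are of the same type as theirs. These matching bounds concern dense nonplanar graphs, where the kernel is #P-hard, so they do not address our question.

In the other direction, a kernel computed by sums and products with no negative constants gives a linear program of comparable size (Hrubeš & Yehudayoff, 2021; see also Martin et al., 1990). A counterexample must therefore go beyond such recursions. Valiant (1980) showed that subtraction gives exponential savings for planar perfect matchings, but that polytope has a small linear program. The Pfaffian of a complete graph is easy to evaluate and its monomials span a hard polytope, but its coefficients have both signs, so it is not a kernel.

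Our proof borrows several ideas. Comparing slack entries with one, three and more defects is due to Rothvoss (2017). Information-theoretic versions of that comparison were given by Braun & Pokutta (2015) and by Göös et al. (2018), who also move parity violations along paths. The description of kagome-lattice matchings by orientations is due to Elser & Zeng (1993). What we add is a way to carry out the comparison inside a planar graph.

## 2. Preliminaries

In this section we collect the known results that we use. Logarithms are natural, $\circ$ between vectors is the coordinatewise product, and running times count arithmetic operations. We identify a set with its indicator vector over $\mathbb F_2$, so the sum of two sets is their symmetric difference.

### 2.1. The 0/1-Polyhedral Kernel

Let $\Omega\subseteq\mathbb R^d$ be a polytope with vertex set $\mathcal V_\Omega\subseteq\{0,1\}^d$. Its kernel is
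$$K_\Omega(x,y):=\sum_{v\in\mathcal V_\Omega}\ \prod_{k:\,v[k]=1}x[k]\,y[k].$$
A learner that plays $x^{(t)}\in\Omega$ against losses $\ell^{(t)}$ has regret $\max_{x\in\Omega}\sum_{t\le T}\langle \ell^{(t)},x^{(t)}-x\rangle$.

**Property 2.1** (Farina et al., 2022). *KOMWU simulates optimistic multiplicative weights on $\mathcal V_\Omega$ with $d+1$ kernel evaluations per iteration. With suitable learning rates, its non-optimistic version has regret $\mathcal O(\sqrt{T\log|\mathcal V_\Omega|})$ against losses that vary by at most $1$ over $\Omega$. When all players of an $m$-player game with utilities in $[0,1]$ use KOMWU, the regret is $\mathcal O(m\log|\mathcal V_\Omega|\log^4T)$.*

### 2.2. Extended Formulations

The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose feasible set has $Q$ as an affine image. The *nonnegative rank* $\mathrm{rk}_+(S)$ of a matrix is the least $r$ for which $S[a,b]=\langle f(a),g(b)\rangle$ with $f(a),g(b)\in\mathbb R^r_{\ge0}$.

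**Property 2.2** (Yannakakis, 1991). *If $z_a$ are points of $Q$ and $\Lambda_b$ are affine functions that are nonnegative on $Q$, then the matrix $[\Lambda_b(z_a)]$ has nonnegative rank at most $\mathrm{xc}(Q)+1$.*

**Property 2.3.** *Extension complexity does not increase on passing to a face or an affine image, and it is subadditive under Minkowski sums. Moreover, $\mathrm{xc}(\mathrm{conv}\bigcup_kQ_k)\le\sum_k(\mathrm{xc}(Q_k)+1)$ (Balas, 1998).*

### 2.3. Cuts in Planar Graphs

For a graph $G$ and a subset $u$ of its vertices, the *cut* $\delta(u)$ is the 0/1 vector marking the edges with exactly one end in $u$. The *cut polynomial* $\Psi_G(z)$ is the sum of $\prod_{k:v[k]=1}z[k]$ over all distinct cuts $v$.

**Property 2.4** (Fisher, 1966; Kasteleyn, 1967). *Let $G$ be a connected planar graph with $d$ edges. One can efficiently construct a planar graph $G^\sharp$ with $\mathcal O(d)$ edges, $d$ of them labeled by the edges of $G$, such that restriction to the labeled edges is a bijection from the perfect matchings of $G^\sharp$ to the cuts of $G$. For arbitrary real edge weights, the weighted count of perfect matchings of a planar graph is a Pfaffian. In particular, $\Psi_G(z)$ can be evaluated in time $\mathcal O(d^3)$ for every $z\in\mathbb R^d$.*

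## 3. Odd Cuts and Their Kernel

In this section we define our polytope and evaluate its kernel.

For $n\ge1$, let $\Gamma_n$ be the following brick wall on a cylinder. We call its vertices *nodes* and its edges *links*. The nodes are the pairs $(a,h)\in\mathbb Z_{20n}\times\{0,\dots,4n\}$, where $a$ is the *position* and $h$ is the *height*. There are two kinds of links:

- a vertical link between $(a,h)$ and $(a,h+1)$, for all $h<4n$;
- a horizontal link between $(a,h)$ and $(a+1,h)$, whenever $a+h$ is even.

The wall is connected and planar, and its maximum degree is $3$. Its set of links $L$ has even size $80n^2+10n(4n+1)$.

Let $G_n$ be the line graph of $\Gamma_n$, which is a piece of the kagome lattice. Its vertex set is $L$, and two links are adjacent when they share a node. It is connected and has $d=20n(12n-1)$ edges. It is also planar, because the at most three links at a node can be joined by a small triangle around that node. We define
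$$\Omega_n:=\mathrm{conv}\{\delta(u):u\subseteq L,\ |u|\text{ odd}\}\subseteq\mathbb R^d.$$

An orientation $o$ of $\Gamma_n$ is *even* if every in-degree is $0$ or $2$. Nodes of in-degree $2$ are called *active*, and $\mathrm{in}_o(p)$ denotes the set of links entering $p$. Even orientations exist. Indeed, since $|L|$ is even, any orientation has an even number of nodes of odd in-degree. Reversing the links of a path between two such nodes repairs both and changes no other parity.

Each link enters exactly one node. So the pairs $\mathrm{in}_o(p)$, over the active nodes $p$, form a perfect matching of $G_n$. Fix one such matching $M_0$.

**Theorem 3.1.** *Given $x,y\in\mathbb R^d$, let $z:=x\circ y$, and let $z^-$ be $z$ with the coordinates in $M_0$ negated. Then*
$$K_{\Omega_n}(x,y)=\tfrac12\big(\Psi_{G_n}(z)-\Psi_{G_n}(z^-)\big).$$
*In particular, the kernel can be evaluated in time $\mathcal O(d^3)$.*

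*Proof.* Since $M_0$ is a perfect matching, the number of its edges in $\delta(u)$ has the parity of $|u|$. Passing from $z$ to $z^-$ therefore negates the monomials of the odd cuts and fixes all others. The running time follows from Property 2.4. ∎

## 4. The Extension Complexity of Odd Cuts

The goal of this section is the following theorem.

**Theorem 4.1.** *We have $\mathrm{xc}(\Omega_n)=2^{\Theta(n)}=2^{\Theta(\sqrt d)}$. Moreover, every polytope $Q$ within $\ell_\infty$ Hausdorff distance $1/(4d)$ of $\Omega_n$ satisfies*
$$\mathrm{xc}(Q)\ge\exp\!\big(n/(4\cdot10^6)\big)-2d-1.$$

We have not tried to optimize the constants.

### 4.1. Defects and the Slack Matrix

For an even orientation $o$ and a set $s\subseteq L$, let $\partial_os$ be the set of nodes entered by an odd number of links of $s$. The map $\partial_o$ is linear over $\mathbb F_2$, and $|\partial_os|\equiv|s|\pmod 2$.

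A *row* is a set $u\subseteq L$ of odd size. A *column* is a pair $(o,c)$, where $o$ is an even orientation and $c$ is a set of active nodes of even size. The *defects* of a row and a column are the nodes in
$$D(u;o,c):=c+\partial_ou.$$
Their number is always odd.

The number of defects is an affine function of the cut. To see this, view $\mathrm{in}_o(p)$ as an edge of $G_n$ and put
$$\Lambda_{o,c}(z):=\sum_{p\text{ active},\ p\notin c}z[\mathrm{in}_o(p)]+\sum_{p\in c}\big(1-z[\mathrm{in}_o(p)]\big).\tag{1}$$
Then $\Lambda_{o,c}(\delta(u))=|D(u;o,c)|$. Hence $\Lambda_{o,c}\ge1$ on $\Omega_n$. For $\rho\in[0,1]$, define the shifted slack matrix
$$S_\rho[u,(o,c)]:=|D(u;o,c)|-1+\rho.$$

**Theorem 4.2.** *For all $n\ge1$ and $0\le\rho<1$, we have $\log\mathrm{rk}_+(S_\rho)\ge10^{-6}(1-\rho)^2\,n$.*

The range of $\rho$ cannot be enlarged, since (1) shows that $\mathrm{rk}_+(S_1)\le2d$.

To prove the theorem, fix a factorization $S_\rho[u,(o,c)]=\langle f(u),g(o,c)\rangle$ with vectors in $\mathbb R^r_{\ge0}$. A *state* is a pair $\omega=(u,o)$ of a row and an even orientation. If $Z$ is an odd set of nodes active in $o$, then $(o,\partial_ou+Z)$ is the unique column with orientation $o$ whose defects against $u$ are $Z$. When $|Z|=3$, the vector
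$$\pi_Z(u,o):=\frac{f(u)\circ g(o,\partial_ou+Z)}{2+\rho}\tag{2}$$
is therefore a probability distribution on $\{1,\dots,r\}$. If some node of $Z$ is inactive in $o$, we let $\pi_Z(u,o)$ be the uniform distribution.

### 4.2. Flips and Reversals

We use two kinds of involutions of the set of states.

- The *flip* at a node $p$ maps $(u,o)$ to $(u+\mathrm{in}_o(p),o)$. Note that $\partial_o\,\mathrm{in}_o(p)=\emptyset$.
- Let $\gamma$ be a set of links with even degree at every node. The *reversal* along $\gamma$ maps $(u,o)$ to $(u,o^\gamma)$, where $o^\gamma$ reverses the links of $\gamma$. The new orientation is again even.

Flips commute with each other, and so do reversals. The flip at $p$ commutes with the reversal along $\gamma$ if no link of $\gamma$ touches $p$. For a set of nodes $R$, let $\mathrm{Flip}(R)$ be the group generated by the flips at nodes of $R$. Let $\mathrm{Rev}(R)$ be the group of reversals whose links have both ends in $R$.

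Reversing a link moves its head from one end to the other. So for every $s\subseteq L$,
$$\partial_{o^\gamma}s=\partial_os+\{\text{nodes of odd degree in }s\cap\gamma\}.\tag{3}$$

For a path $P$, let $s_o(P)$ be the union of the sets $\mathrm{in}_o(p)$ over all nodes $p$ entered by a link of $P$. This set contains the links of $P$, has even size, and satisfies $\partial_os_o(P)=\emptyset$. The next lemma shows that under a different orientation it changes exactly two defects.

**Lemma 4.3.** *Let $C$ be a cycle, and let $P\subseteq C$ be a path whose endpoints $p\ne q$ are active in $o$. Then $s:=s_{o^C}(P)$ satisfies $\partial_{o^C}s=\emptyset$ and $\partial_os=\{p,q\}$.*

*Proof.* The first identity was noted above. By (3), the second follows once we show that $s\cap C=P$.

Suppose that a link $e\in C\setminus P$ lies in $s$. In $o^C$, it enters the same node as some link $e'\in P$. That node is $p$ or $q$, because at an interior node of $P$ both links of $C$ belong to $P$. In $o$, both $e$ and $e'$ leave that node. Its degree is at most $3$, so it is not active in $o$, a contradiction. ∎

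### 4.3. A Ring with Five Defects

From now on, the index $j$ ranges over $\mathbb Z_5$. Given heights $t=(t_j)\in\{2,4,\dots,2n\}^5$, define
$$p_j:=(4nj,\,t_j),\qquad Z:=\{p_0,\dots,p_4\},\qquad Z_j:=Z\setminus\{p_j,p_{j+1}\}.$$

From a node $(a,h)$ with $a+h$ even, an *up-step* takes the horizontal link to $(a+1,h)$ and then the vertical link to $(a+1,h+1)$. A *down-step* ends at $(a+1,h-1)$ instead. Let $P_j$ be the path from $p_j$ to $p_{j+1}$ made of $2n+(t_{j+1}-t_j)/2$ up-steps followed by $2n-(t_{j+1}-t_j)/2$ down-steps. Its heights lie between $2$ and $4n$, and its last step is a down-step.

The five paths form a *ring* around the cylinder. At each position $a$ the ring has exactly two nodes, $(a,b_a)$ and $(a,b_a+1)$, where $b_a\ge2$ and $b_{4nj}=t_j$. The nodes of the wall thus split into three sets $\mathrm{Below}$, $\mathrm{Ring}$ and $\mathrm{Above}$.

*Sector $j$* consists of the nodes at positions $4nj,\dots,4n(j+1)$. We write $\mathrm{Below}_j$, $\mathrm{Ring}_j$ and $\mathrm{Above}_j$ for the parts of the three sets in sector $j$. We need three facts.

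**(G1)** Sectors $j$ and $j+2$ are disjoint, and sector $j$ contains no node of $Z_j$.

**(G2)** The path $P_j$ extends to a cycle $C_j$ whose other nodes all lie in $\mathrm{Below}_j$. Indeed, $\mathrm{Below}_j$ contains the lower neighbors of $p_j$ and $p_{j+1}$. It is connected because consecutive positions are joined at height $0$ or $1$.

**(G3)** The partition of sector $j$ depends only on $(t_j,t_{j+1})$, and raising both heights by $2$ raises every $b_a$ in the sector by $2$. So raising both replaces $\mathrm{Below}_j$ with $\mathrm{Below}_j\cup\mathrm{Ring}_j$, and lowering both replaces $\mathrm{Above}_j$ with $\mathrm{Above}_j\cup\mathrm{Ring}_j$.

Each side of the ring gives two involutions of the set of states,
$$\sigma_j(u,o):=(u+s_o(P_j),\,o),\qquad\tau_j(u,o):=(u,\,o^{C_j}).$$
Let $\mathcal N$ be the abelian group generated by $\mathrm{Flip}(\mathrm{Above})$ and $\mathrm{Rev}(\mathrm{Below})$. Both involutions commute with $\mathcal N$. For $\sigma_j$, the reason is that $s_o(P_j)$ depends only on the orientation of links touching the ring. For $\tau_j$, the reason is that $C_j$ avoids $\mathrm{Above}$.

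For a function $\pi$ on states and a group $\mathcal H$ of permutations of the states, let $(\mathbb E_{\mathcal H}\pi)(\omega)$ be the average of $\pi$ over the orbit of $\omega$. Set
$$\bar\pi_j:=\mathbb E_{\mathcal N}\,\pi_{Z_j}.$$
We next show that some $\bar\pi_j$ must be sensitive to $\sigma_j$ or $\tau_j$. We then show that this requires $r$ to be large.

### 4.4. A Lower Bound on Sensitivity

We start from an inequality about numbers.

**Lemma 4.4.** *For all nonnegative reals $x$, $y$ and $x_j,y_j$ $(j\in\mathbb Z_5)$,*
$$\sum_jx_jy_j\le2xy+\sum_jx_jy_{j+2}+\sum_j\big((x_j-x)_+\,y_j+x_j\,(y_j-y)_+\big).$$

*Proof.* Let $x_j':=\min(x_j,x)$ and $y_j':=\min(y_j,y)$. The difference $x_jy_j-x_j'y_j'$ is at most the $j$-th term of the last sum. So it suffices to show that $\sum_jx_j'y_j'\le2xy+\sum_jx_jy_{j+2}$. This is clear if $xy=0$.

Otherwise, let $w_j:=x_j'y_j'/(xy)\in[0,1]$. The function $\sum_jw_j-\sum_jw_jw_{j+2}$ is multilinear, so it is maximized at a 0/1 point. Any $k$ vertices of a 5-cycle span at least $k-2$ edges, so the maximum is at most $2$. Multiply by $xy$ and use $xy\,w_jw_{j+2}\le x_jy_{j+2}$. ∎

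**Lemma 4.5.** *Let $\omega=(u,o)$ be a state in which all five nodes of $Z$ are active, and write $\omega_j:=\sigma_j\tau_j\omega$. Then*
$$\sum_j\Big(\|\bar\pi_j(\omega_j)-\bar\pi_j(\sigma_j\omega_j)\|_1+\|\bar\pi_j(\omega_j)-\bar\pi_j(\tau_j\omega_j)\|_1\Big)\ge\frac43(1-\rho).$$

*Proof.* Let $o_j:=o^{C_j}$ and $s_j:=s_{o_j}(P_j)$. Then
$$\omega_j=(u+s_j,o_j),\qquad\sigma_j\omega_j=(u,o_j),\qquad\tau_j\omega_j=(u+s_j,o).$$

A uniform element of $\mathcal N$ flips a uniform subset $A\subseteq\mathrm{Above}$ and applies an independent uniform reversal from $\mathrm{Rev}(\mathrm{Below})$, along a set $\gamma$. Neither $\gamma$ nor any $C_j$ touches $\mathrm{Above}$. So in all the states considered here, the flips add the same set $\alpha:=\sum_{p\in A}\mathrm{in}_o(p)$. Define random rows and columns by
$$U:=u+\alpha,\qquad U_j:=u+s_j+\alpha,$$
$$B:=(o^\gamma,\ \partial_{o^\gamma}u+Z),\qquad B_j:=(o_j^\gamma,\ \partial_{o_j^\gamma}u+Z_j).$$
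These are valid columns, because $\gamma$ does not touch $Z$ and $C_j$ does not touch $Z_j$. The rows depend only on $\alpha$ and the columns only on $\gamma$, so the rows are independent of the columns.

We now compute the defects. The set $\alpha$ contributes none, since its links still enter the nodes of $A$ in pairs. Every link of $s_j$ touches $P_j$. So $s_j$ is disjoint from $\gamma$ and, by (G1), from $C_{j+2}$. Lemma 4.3 and (3) give
$$\partial_{o_j^\gamma}s_j=\emptyset,\qquad\partial_{o^\gamma}s_j=\partial_{o_{j+2}^\gamma}s_j=\{p_j,p_{j+1}\}.$$
For every outcome of $\alpha$ and $\gamma$, the defects are therefore as follows.

| Row and column | Defects | Entry of $S_\rho$ |
|---|---|---|
| $(U,B)$ | $Z$ | $4+\rho$ |
| $(U_j,B_j)$, $(U,B_j)$, $(U_j,B)$ | $Z_j$ | $2+\rho$ |
| $(U_j,B_{j+2})$ | $\{p_{j+4}\}$ | $\rho$ |

Let $\bar f,\bar f_j,\bar g,\bar g_j$ be the expectations of $f(U),f(U_j),g(B),g(B_j)$. By independence,
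$$\langle\bar f,\bar g\rangle=4+\rho,\qquad\langle\bar f_j,\bar g_j\rangle=2+\rho,\qquad\langle\bar f_j,\bar g_{j+2}\rangle=\rho.$$
By independence, the middle line of the table, and (2),
$$\bar\pi_j(\omega_j)=\frac{\bar f_j\circ\bar g_j}{2+\rho},\qquad\bar\pi_j(\sigma_j\omega_j)=\frac{\bar f\circ\bar g_j}{2+\rho},\qquad\bar\pi_j(\tau_j\omega_j)=\frac{\bar f_j\circ\bar g}{2+\rho}.$$

Apply Lemma 4.4 in each of the $r$ coordinates and add up. The positive part of a difference of two distributions has mass equal to half their $\ell_1$ distance. Writing $\Sigma$ for the sum in the statement, we obtain
$$5(2+\rho)\le2(4+\rho)+5\rho+\frac{2+\rho}2\,\Sigma.$$
Thus $\Sigma\ge4(1-\rho)/(2+\rho)\ge\frac43(1-\rho)$. ∎

The hypothesis of Lemma 4.5 holds with constant probability.

**Lemma 4.6.** *For every $t$, all five nodes of $Z$ are active in at least a $1/32$ fraction of the states.*

*Proof.* The node $p_j$ lies on the hexagon with positions $4nj,4nj+1$ and heights $t_j-2,t_j-1,t_j$. This hexagon contains no other node of $Z$. If $p_j$ is inactive, reversing the hexagon makes it active. The five reversals generate a group of order $32$, and each of its orbits therefore contains a state in which all of $Z$ is active. ∎

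### 4.5. An Upper Bound on Sensitivity

Let $\pi$ map states to distributions on $\{1,\dots,r\}$. For a permutation $\sigma$ and a group of permutations $\mathcal H$, define
$$\mathrm{sens}(\pi,\sigma):=\mathbb E_\omega\|\pi(\omega)-\pi(\sigma\omega)\|_1,\qquad\Phi_\pi(\mathcal H):=\mathbb E_\omega\,H\big((\mathbb E_{\mathcal H}\pi)(\omega)\big).$$
Here $\omega$ is a uniform state and $H$ is the Shannon entropy, so $0\le\Phi_\pi\le\log r$.

**Lemma 4.7.** *Let $\mathcal H_0$ be a subgroup of both $\mathcal N$ and $\mathcal H_1$. Let $\sigma$ be a permutation that commutes with $\mathcal N$ and maps each orbit of $\mathcal H_1$ to itself. Then*
$$\mathrm{sens}(\mathbb E_{\mathcal N}\pi,\sigma)^2\le8\big(\Phi_\pi(\mathcal H_1)-\Phi_\pi(\mathcal H_0)\big).$$

*Proof.* Let $\pi_0:=\mathbb E_{\mathcal H_0}\pi$ and $\pi_1:=\mathbb E_{\mathcal H_1}\pi$. We have $\mathbb E_{\mathcal N}\pi=\mathbb E_{\mathcal N}\pi_0$, and $\sigma$ commutes with $\mathcal N$. Convexity of the norm gives
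$$\mathrm{sens}(\mathbb E_{\mathcal N}\pi,\sigma)\le\mathrm{sens}(\pi_0,\sigma).$$
Since $\pi_1(\sigma\omega)=\pi_1(\omega)$, the right-hand side is at most $2\,\mathbb E_\omega\|\pi_0(\omega)-\pi_1(\omega)\|_1$.

On each orbit of $\mathcal H_1$, the function $\pi_1$ is constant and equals the average of $\pi_0$. Hence
$$\mathbb E_\omega\,D_{\mathrm{KL}}\big(\pi_0(\omega)\,\|\,\pi_1(\omega)\big)=\Phi_\pi(\mathcal H_1)-\Phi_\pi(\mathcal H_0).$$
Pinsker's and Jensen's inequalities complete the proof. ∎

As one side of the ring slides through its sector, these entropy differences telescope.

**Lemma 4.8.** *Let $t$ be uniform in $\{2,4,\dots,2n\}^5$. For every $j$, both $\mathbb E_t\,\mathrm{sens}(\bar\pi_j,\sigma_j)$ and $\mathbb E_t\,\mathrm{sens}(\bar\pi_j,\tau_j)$ are at most $4\sqrt{(\log r)/n}$.*

*Proof.* Fix the three heights other than $t_j$ and $t_{j+1}$. This fixes $Z_j$, and therefore the function $\pi:=\pi_{Z_j}$. Partition the $n^2$ values of $(t_j,t_{j+1})$ into $2n-1$ *diagonals* according to the value of $t_{j+1}-t_j$.

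For $\tau_j$, apply Lemma 4.7 with
$$\mathcal H_0=\mathrm{Rev}(\mathrm{Below}_j),\qquad\mathcal H_1=\mathrm{Rev}(\mathrm{Below}_j\cup\mathrm{Ring}_j).$$
The hypotheses hold because $\tau_j\in\mathcal H_1$ by (G2). By (G3), the group $\mathcal H_1$ at one point of a diagonal is the group $\mathcal H_0$ at the next point up. So the differences $\Phi_\pi(\mathcal H_1)-\Phi_\pi(\mathcal H_0)$ sum to at most $\log r$ along each diagonal. Their average over all $n^2$ pairs is at most $2(\log r)/n$. The average squared sensitivity is then at most $16(\log r)/n$, and Jensen's inequality gives the claim.

For $\sigma_j$, use
$$\mathcal H_0=\mathrm{Flip}(\mathrm{Above}_j),\qquad\mathcal H_1=\mathrm{Flip}(\mathrm{Above}_j\cup\mathrm{Ring}_j).$$
On every state, $\sigma_j$ acts as a product of flips at nodes of $P_j$, so it preserves the orbits of $\mathcal H_1$. By (G3), the differences again telescope, this time going down each diagonal. ∎

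### 4.6. Proofs of the Theorems

*Proof of Theorem 4.2.* Draw $t$ and $\omega$ independently and uniformly. Given $t$, each $\omega_j=\sigma_j\tau_j\omega$ is a uniform state. The expectation of the sum in Lemma 4.5 is therefore a sum of ten expected sensitivities. Lemmas 4.5 and 4.6 bound it from below, and Lemma 4.8 bounds it from above:
$$\frac1{32}\cdot\frac43(1-\rho)\le40\sqrt{\frac{\log r}n}.$$
Hence $\log r\ge(1-\rho)^2n/960^2\ge10^{-6}(1-\rho)^2n$. ∎

*Proof of Theorem 4.1.* Let $\epsilon:=1/(4d)$ and $Q':=Q+[-\epsilon,\epsilon]^d$. Then $Q'$ contains $\Omega_n$, and each of its points is within $\ell_\infty$ distance $2\epsilon$ of $\Omega_n$. The linear part of (1) has coefficients in $\{0,\pm1\}$, so $\Lambda_{o,c}\ge1-2\epsilon d=\frac12$ on $Q'$. The functions $\Lambda_{o,c}-\frac12$, evaluated at the odd cuts, form the matrix $S_{1/2}$. By Properties 2.2 and 2.3,
$$\mathrm{rk}_+(S_{1/2})\le\mathrm{xc}(Q')+1\le\mathrm{xc}(Q)+2d+1.$$
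Theorem 4.2 now gives the lower bound.

For the upper bound, list the links by the height of their lower end. Adjacent links are at most $60n$ places apart in the list. Build a DAG that reads the bits of $u$ in this order, remembers the last $60n$ bits and the running parity, and accepts when the parity is odd. It has $2^{\mathcal O(n)}$ arcs. Each coordinate of $\delta(u)$ is determined by the arc that reads the later of its two bits. So $\Omega_n$ is a linear image of the unit-flow polytope of the DAG, which needs one inequality per arc. ∎

## 5. Consequences for Learning and Further Strategy Sets

### 5.1. Learning over Compact Formulations

Theorem 4.1 rules out replacing $\Omega_n$ with a simpler subset on which to learn.

**Corollary 5.1.** *There is a constant $c>0$ such that the following hold for all large $n$.*

1. *KOMWU runs on $\Omega_n$ in time $\mathcal O(d^4)$ per iteration, with the guarantees of Property 2.1 and $\log|\mathcal V_{\Omega_n}|\le d$.*
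2. *For every polytope $Q\subseteq\Omega_n$ with $\mathrm{xc}(Q)\le2^{c\sqrt d}$, there is a fixed loss vector, varying by at most $1$ over $\Omega_n$, against which every learner that plays in $Q$ has regret at least $T/(4d)$.*

*Proof.* The first item combines Theorem 3.1 with Property 2.1. For the second, Theorem 4.1 shows that some point of $\Omega_n$ has $\ell_\infty$ distance more than $1/(4d)$ from $Q$. By separation, there is a vector $\ell$ with $\|\ell\|_1=1$ and
$$\min_{x\in Q}\langle\ell,x\rangle\ge\min_{x\in\Omega_n}\langle\ell,x\rangle+\frac1{4d}.$$
This loss varies by at most $1$ over $[0,1]^d$. Play it in every round. ∎

The second item covers every $Q$ that is an affine image of a sequence-form or flow polytope of size at most $2^{c\sqrt d}$. Theorem 3.1 also makes later kernelized algorithms efficient on $\Omega_n$, such as that of Ha & Luo (2026), whose self-play regret does not grow with $T$.

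### 5.2. Budget Constraints

The parity constraint can be replaced by a budget. The first set below is the intersection of two families, planar cuts and subsets of bounded size, each of which has both an efficient kernel and a small linear program.

**Corollary 5.2.** *Each of the following classes contains polytopes of arbitrarily large ambient dimension $d'$ whose kernel can be evaluated in time $\mathcal O(d'^4)$ and whose extension complexity is $2^{\Omega(\sqrt{d'})}$:*

1. *the convex hull of the cuts with at most $k$ edges in a simple planar graph;*
2. *the convex hull of the perfect matchings with exactly $k$ red edges in a planar graph with red and blue edges.*

*Proof.* We evaluate the kernels by interpolation, following Barahona & Pulleyblank (1987). Give the edges weights $x\circ y$, and multiply the weight of each counted edge by a variable $\lambda$. The weighted count of all cuts, or of all perfect matchings, becomes a polynomial in $\lambda$ of degree at most $d'$. Its coefficients are determined by $d'+1$ applications of Property 2.4. The kernel is the sum of the coefficients of degree at most $k$ in the first case, and the coefficient of degree $k$ in the second.

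For the first lower bound, start from $G_n$. For each edge outside $M_0$, add a new vertex adjacent to both of its ends. The resulting graph is simple and planar, and has at most $3d$ edges. A cut meets each new triangle in an even number of edges. So it has an odd number of edges exactly when its restriction to $G_n$ is a vertex of $\Omega_n$.

Let $Q_k$ be the convex hull of the cuts with exactly $k$ edges. Then $\Omega_n$ is a projection of $\mathrm{conv}\bigcup_{k\text{ odd}}Q_k$. By Property 2.3, some $k$ satisfies
$$\mathrm{xc}(Q_k)\ge\frac{\mathrm{xc}(\Omega_n)}{3d}-1.$$
This $Q_k$ is a face of the polytope in the first item.

For the second lower bound, take the graph $G_n^\sharp$ of Property 2.4, and color red the edges labeled by $M_0$. The perfect matchings with an odd number of red edges project onto the vertices of $\Omega_n$. The same argument over odd $k$ applies. ∎

## 6. Conclusions and Open Questions

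We showed that an efficient 0/1-polyhedral kernel does not imply a compact linear program. Kernelized multiplicative weights therefore applies to strategy sets that have no small sequence-form, flow or other linear description.

Three questions remain open. First, does $\Omega_n$ have a small semidefinite lift? Our proof uses nonnegative factorizations in an essential way. Second, can a polytope with an efficient kernel have extension complexity $2^{\omega(\sqrt d)}$? Third, does a separation persist when normalized losses need only be approximated to constant accuracy?
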